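\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,listings}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\ReLU}{ReLU}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\renewcommand{\lstlistingname}{Algorithm}
\title{On the linear complexity of exact selection with ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The median of $N$ numbers can be found in linear time, by repeatedly discarding candidates and packing the survivors into a shorter array. A neural network seems unable to follow this recipe: its wiring is fixed in advance, and all of its intermediate results are continuous functions of the input. Networks of comparison elements indeed need on the order of $N\log N$ elements. We show that ReLU networks with skip connections do not. For every rank $k$ there is a network with $\cO(N)$ neurons and $\cO(N)$ nonzero weights that returns the $k$-th largest of $N$ real numbers, exactly and for all inputs. This is optimal. The construction rests on a continuous form of dynamic memory allocation. The same mechanism yields a general compilation result: a network can make many calls to a subroutine while containing few copies of it, provided that most arguments are zero, without knowing beforehand which ones.
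\end{abstract}

\section{Introduction}

Every continuous and piecewise linear function is represented by some ReLU network~\cite{arora}. It is a much finer question whether the size of the network can match the running time of the best algorithm for that function. Huybrechs~\cite{huybrechs} studies networks as programs and asks which algorithms can be compiled to them. His leading example is an exact sorting network. He also identifies restrictions of this way of programming. Branches have to agree wherever their condition changes sign, and storage has to be laid out ahead of time, so that a network has something like a stack but no heap.

Sorting does not put these restrictions to the test, because a fixed arrangement of comparison elements already achieves the optimal order $N\log N$~\cite{aks}. The situation is different for \emph{selection}. Write $x_{(1)}\geq\dots\geq x_{(N)}$ for the sorted entries of $x\in\R^N$. The algorithm of Blum, Floyd, Pratt, Rivest and Tarjan finds $x_{(k)}$ in $\cO(N)$ steps~\cite{bfprt}. It does so by moving a data-dependent subset of the inputs to a smaller array, which violates both restrictions. Without adaptivity the median takes $\Omega(N\log N)$ comparison elements, by a theorem of Alekseev~\cite[\S5.3.4]{knuth}. Dutta, Safran and Valiant~\cite{dutta} point out that no ReLU network of linear size is known for the median. To our knowledge, the best published bound for exact computation is the $\cO(N\log N)$ that comes from sorting.

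The goal of this paper is to close that gap.

\begin{theorem}\label{thm:main}
There is a constant $C$ with the following property. For all $1\leq k\leq N$ there is a feedforward ReLU network with skip connections, with at most $CN$ neurons and at most $CN$ nonzero weights, whose output equals $x_{(k)}$ for every $x\in\R^N$. Its depth is bounded by a polynomial in $\log N$.
\end{theorem}

Since $x_{(k)}$ depends on every input, at least $N$ nonzero weights are necessary.

\subsection{Networks as programs without branches}

In a network with skip connections, a neuron may read any input and any earlier neuron. The \emph{size} of a network is the number of neurons plus the number of nonzero weights. We describe networks as straight-line programs that use addition, multiplication by constants, $\min$ and $\max$. Each operation adds $\cO(1)$ to the size, because $y=\ReLU(y)-\ReLU(-y)$ and $\max(x,y)=y+\ReLU(x-y)$; see also~\cite{hertrich}. In particular, bitonic sort orders $n$ numbers with size $\cO(n\log^2 n)$ and depth $\cO(\log^2 n)$~\cite{batcher,huybrechs}. We always sort in decreasing order.

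For $\theta\geq0$ we denote clipping by
\[
 [y]_\theta=\max(-\theta,\min(y,\theta)).
\]
Clipping, $\min$ and $\max$ act on vectors entry by entry. If three quantities satisfy $|f-g|\leq\Lambda|y|$ for a known constant $\Lambda$, then
\begin{equation}\label{eq:branch}
 (\texttt{if } y>0 \texttt{ then } f \texttt{ else } g)\;=\;g+[f-g]_{\Lambda\ReLU(y)}.
\end{equation}
This is a variant of the conditional statement in~\cite[\S4]{huybrechs}.

\subsection{Structure of the paper and results}

The network maintains an interval around $x_{(k)}$ and narrows it in stages. The total cost can only be linear if later stages avoid looking at all inputs. Thus, the inputs that are still in the interval have to be kept in a memory that shrinks along with their number. The ingredients are as follows:
\begin{itemize}
\item in \S\ref{s:allocation} we assign sparse requests to a small pool of memory slots, continuously and without collisions
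\item in \S\ref{s:lazy} we deduce that a network can evaluate a subroutine lazily, with an overhead that is linear in the length of the arguments and results (Theorem~\ref{thm:lazy})
\item in \S\ref{s:window} we narrow the interval, and we use folding and unfolding to account exactly for the inputs that have left it
\item in \S\ref{s:selection} we move data from one memory to the next without returning to the inputs, and we prove Theorem~\ref{thm:main}.
\end{itemize}
Apart from bitonic sort, the only substantial external result we use is a standard spectral gap, stated in \S\ref{ss:tower}.

\subsection{Related work}

The closest result is that of~\cite{dutta}. It gives a network of constant depth and linear width that approximates the median in the mean square sense for uniformly distributed inputs. That network also narrows an interval and hashes the survivors, but it is allowed to fail on a small set of inputs. Kolman, Kore\v{c}ek and Tiwary~\cite{kolman} compile polynomial-time optimization over integral polytopes to exact ReLU networks, and they describe concurrent results by Barez and by Black, Hertrich, Kober, Loho and Stargalla. These general compilers have polynomial overhead.

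In the Boolean world, packing marked items into a shorter array is known as compaction. It is closely related to self-routing superconcentrators~\cite{pippenger}, and Asharov, Lin and Shi~\cite{als} give circuits of nearly linear size for it. Such circuits make discrete routing decisions, which are not available to a continuous network with real inputs.

Several of our tools are borrowed. Reserving capacity around congested vertices of an expander goes back to nonblocking networks~\cite{ffp}, and the sampled lists of \S\ref{ss:priorities} resemble fractional cascading~\cite{chazelle}. The hashing in \S\ref{ss:slots} follows the conflict resolution of Koml\'os and Greenberg~\cite{komlos}. The thinning in \S\ref{ss:pivots} is that of Munro and Paterson~\cite{munro}. Removing the errors of narrow ramps by a median is a device from~\cite{lu}. Finally, the use of commuting left and right multiplications in \S\ref{ss:blocks} comes from the left-right Cayley complexes of Dinur, Evra, Livne, Lubotzky and Mozes~\cite{dinur}.

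\section{Continuous allocation of memory}\label{s:allocation}

A request for memory will be a number $\rho\geq0$, with $\rho=0$ meaning that nothing is requested. A continuous network can not move a request abruptly from one slot to another. We therefore allow a request to be divided over several slots. We do insist that each slot serves only one request.

\subsection{A tower of expander graphs}\label{ss:tower}

Let $\Gamma(n)=\mathrm{SL}_3(\Z/2^n\Z)$. The group $\Gamma(0)$ is trivial, $|\Gamma(n)|=168\cdot256^{n-1}$ for $n\geq1$, and reduction maps $\Gamma(n+1)$ onto $\Gamma(n)$. For a real function on one of these groups, $\|f\|$ denotes the root mean square of its values.

Consider the list of $256$ integer matrices consisting of the twelve elementary matrices $I\pm E_{ij}$, $i\neq j$, and $244$ copies of $I$. There is a constant $\lambda<1$, independent of $n$, such that averaging over multiplication by this list has norm at most $\lambda$ on functions on $\Gamma(n)$ with mean zero. This is the classical consequence, due to Margulis, of Kazhdan's property (T) for $\mathrm{SL}_3(\Z)$~\cite[Chapters 3 and 4]{lubotzky}. It holds for left and for right multiplication. We fix an integer $\nu\geq 1$ with $\lambda^\nu\leq1/64$.

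Given $K=2^\kappa$ with $\kappa\geq1$, let $g_1,\dots,g_D$ be all ordered products of $\nu\kappa$ matrices from the list, so that $D=K^{8\nu}$. Put $\sigma_d(v)=g_dv$ in the \emph{left version} and $\sigma_d(v)=vg_d$ in the \emph{right version}. In either version the permutations $\sigma_d$ commute with reduction, and their inverses form the same list up to order. Moreover,
\begin{equation}\label{eq:gap}
 \|\cA f-\operatorname{mean}f\|\leq K^{-6}\|f\|,\qquad\text{where}\quad \cA f(v)=\frac1D\sum_{d=1}^Df(\sigma_d(v)).
\end{equation}

\subsection{Priorities from a sweep over the tower}\label{ss:priorities}

Requests will be edges between $v$ and $\sigma_d(v)$, to be stored at one of the two ends. We first give each vertex a priority, in such a way that few of its neighbours have a comparable or larger one.

We represent integer-valued functions of a parameter $t\geq0$ by lists. The \emph{counting function} $F(t)$ of a list of nonnegative numbers is the number of entries larger than $t$. Its integral is the sum of the entries. Concatenating lists adds their counting functions, and the entrywise maximum of sorted lists gives their maximum. Keeping entries $h,2h,3h,\dots$ of a sorted list gives $\lfloor F/h\rfloor$. Cutting it after $h$ entries gives $\min(F,h)$ and $F-\min(F,h)$.

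\begin{lemma}\label{lem:priority}
Let $V=\Gamma(n)$ with $n\geq1$. There is a network of size $|V|K^{\cO(1)}$ that maps $r\in[0,\infty)^V$ to $q\in[0,\infty)^V$ with the following property. If $r$ has at most $|V|/(2K)$ nonzero entries, then $q\geq r$, and for every $v\in V$
\begin{equation}\label{eq:priority}
 \#\{d:\ q(\sigma_d(v))>q(v)/2\}\leq 16D/K.
\end{equation}
\end{lemma}

\begin{proof}
Let $V_j=\Gamma(\max(n-j\kappa,0))$ and $J=\lceil n/\kappa\rceil$, so that $V_J$ is a single point. The fibres of $V_j\to V_{j+1}$ have equal size, at most $K^8$. We regard functions on $V_j$ also as functions on the larger groups; this is compatible with $\cA$. Fix $t\geq0$ for now.

\emph{From fine to coarse.} Let $c_0(v)=1$ if $r(v)>t$ and $c_0(v)=0$ otherwise. For $y\in V_{j+1}$ define
\[
 c_{j+1}(y)=\max\{\lfloor K\cA c_j(v)\rfloor:\ v\in V_j\text{ reduces to }y\}.
\]
We claim that $\|c_j\|^2\leq1/(2K)$ for all $j$. This is true for $j=0$. Assume it for $j$. Since $c_j$ takes nonnegative integer values, its mean $\bar c$ is at most $\|c_j\|^2\leq 1/(2K)$. Wherever $\lfloor K\cA c_j\rfloor\neq0$ we have $\cA c_j\geq1/K\geq2\bar c$. Hence $\lfloor K\cA c_j\rfloor\leq2K|\cA c_j-\bar c|$ everywhere. Taking maxima over fibres increases the norm by at most a factor $K^4$, and~\eqref{eq:gap} gives
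\[
 \|c_{j+1}\|\leq K^4\cdot2K\cdot K^{-6}\|c_j\|\leq\|c_j\|.
\]
The claim follows, and in particular $c_J=0$. Set $U=\sum_{j<J}2^{-j}c_j$. Summing the inequalities $K\cA c_j\leq c_{j+1}+1$ with weights $2^{-j}$ yields
\begin{equation}\label{eq:U}
 K\cA U\leq2U+2.
\end{equation}

\emph{From coarse to fine.} Starting with $T_J=0$, define $T_j$ and $R_j$ on $V_j$ by
\[
 T_j=\min\bigl(c_j+\lfloor T_{j+1}/2\rfloor,\,2^j\bigr),\qquad T_j+R_j=c_j+\lfloor T_{j+1}/2\rfloor.
\]
Let $W=T_0+\sum_{j<J}2^{-j}R_j$. Multiply the second relation by $2^{-j}$ and sum over $j$. The rounding loses at most $\sum_j2^{-j-1}\leq1$, so $U-1\leq W\leq U$. With~\eqref{eq:U} we find
\begin{equation}\label{eq:W}
 K\cA W\leq2W+4.
\end{equation}
If $R_j>0$ at some point, then $T_j=2^j$, hence $T_{j-1}=2^{j-1}$, and so on down to $T_0=1$. Thus $W=0$ where $T_0=0$, and $W\geq1$ where $T_0=1$.

\emph{The network.} Now let $t$ vary. By the operations on lists described above, $c_j(v)$, $T_j(v)$ and $R_j(v)$ are counting functions of lists of length $\cO(K^j)$. Here $\lfloor K\cA c_j\rfloor$ is obtained by concatenating $D$ lists, sorting, and keeping every $(D/K)$-th entry. The list for $T_0(v)$ is a single number $\tau(v)\geq r(v)$. We output
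\[
 q(v)=\int_0^\infty W(v)\,dt\;\geq\;\tau(v).
\]
This is $\tau(v)$ plus a weighted sum of the entries of the lists for the $R_j$, which we accumulate from coarse to fine. Since $|V_j|=|V|K^{-8j}$ for $j<J$, the size is
\[
 \cO\Bigl(\sum_{j<J}|V|K^{-8j}\,DK^j\log^2(DK^j)\Bigr)=|V|K^{\cO(1)}.
\]

\emph{The bound.} Fix $v$. At $t=\tau(v)$ we have $W(v)=0$. By~\eqref{eq:W}, at most $4D/K$ indices $d$ have $\tau(\sigma_d(v))>\tau(v)$. For all other indices, $W(\sigma_d(v))$ vanishes when $t\geq\tau(v)$. Integrating~\eqref{eq:W} over $[0,\tau(v)]$, the sum of $q(\sigma_d(v))$ over those indices is at most
\[
 \frac DK\bigl(2q(v)+4\tau(v)\bigr)\leq\frac{6D}{K}q(v).
\]
At most $12D/K$ of these terms exceed $q(v)/2$, also when $q(v)=0$.
\end{proof}

\subsection{From priorities to slots}\label{ss:slots}

We index requests by $i=(v,d)\in V\times\{1,\dots,D\}$. They are partitioned into \emph{bins} of size $D$ in two ways. On side $0$ the bin of $(v,d)$ has address $v$, and on side $1$ it has address $\sigma_d(v)$. Let $\mu=(\log_2D+2)^2=\cO(\log^2K)$.

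\begin{theorem}[allocation]\label{thm:allocation}
One can give each bin $2^{12}\mu D/K$ slots, and wire each request to $\mu$ slots of each of its two bins, such that the following holds. A network of size $|V|K^{\cO(1)}$ maps requests $\rho_i\geq0$ to shares $A_{i,s}\geq0$, one for each wire. If at most $|V|/(4K)$ requests are nonzero, then
\[
 \sum_sA_{i,s}=\rho_i\quad\text{for every }i,
\]
and for every slot $s$ at most one of the shares $A_{i,s}$ is nonzero.
\end{theorem}

We put $A_{i,s}=0$ if $i$ is not wired to $s$.

\begin{proof}
Let $r(v)$ be the largest request in the two bins with address $v$, and apply Lemma~\ref{lem:priority}. For $i=(v,d)$ and $u=\sigma_d(v)$, divide the request over the two sides as
\[
 \rho_i^0=\min\bigl(\rho_i,\ReLU(2q(u)-q(v))\bigr),\qquad\rho_i^1=\rho_i-\rho_i^0.
\]
If $\rho_i^0>0$ then $q(u)>q(v)/2$. If $\rho_i^1>0$ then $q(v)>q(u)$, since otherwise $2q(u)-q(v)\geq q(u)\geq\rho_i$. By~\eqref{eq:priority}, applied to the $\sigma_d$ and to their inverses, each bin receives at most $m=16D/K$ nonzero parts.

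Let $h=\log_2D+2$. There are $h$ partitions of $\{1,\dots,D\}$ into $256m$ possibly empty classes, such that for every set of at most $m$ elements one of the partitions isolates at least half of them. An element is isolated if its class contains no other element of the set. To see this, choose the classes independently at random and insert a set of $j\leq m$ elements one by one. Each lands in an occupied class with probability at most $1/256$. If fewer than half end up isolated, this has happened at least $j/4$ times, which has probability at most $2^j256^{-j/4}=2^{-j}$. The probability that all $h$ partitions fail for some nonempty set is at most $\sum_{j\geq1}D^j2^{-jh}<1$.

In each bin we run through these partitions $h$ times, for a total of $\mu$ rounds. Every class of every round is a new slot. In a round, a part with remaining value $y$ receives the share $\ReLU(y-y')$, where $y'$ is the sum of the remaining values of the other parts in its class. All shares are then subtracted from the remaining values.

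Two parts in one class can not both receive a positive share. A part that is isolated among the nonzero ones is used up completely. Hence each run through the partitions at least halves the number of nonzero parts, and none is left after $h$ runs.
\end{proof}

\section{Lazy evaluation in a ReLU network}\label{s:lazy}

Suppose that a program calls $f(x_i,\xi)$ for $i=1,\dots,n$, where $\xi$ is a vector of parameters common to all calls. Direct compilation takes $n$ copies of $f$, even if it is known that nearly all arguments $x_i$ are zero. With allocation we can avoid this.

\begin{theorem}[lazy evaluation]\label{thm:lazy}
Fix $0<\gamma<1$. Let $f(x,\xi)\in\R^{d_{\rm out}}$, with $x\in\R^{d_{\rm in}}$, be computed by a network of size $S$, and let $1\leq m\leq n$. There is a network of size
\[
 \cO\bigl(n(d_{\rm in}+d_{\rm out})+m^{1-\gamma}n^\gamma S\bigr)
\]
that returns $f(x_1,\xi),\dots,f(x_n,\xi)$ whenever at most $m$ of the $x_i$ are nonzero. The implied constant depends only on $\gamma$.
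\end{theorem}

\begin{proof}
We omit $\xi$ from the notation. Fix $K$ so large that $R=K/(2^{21}\mu)$ satisfies $R^\gamma\geq2\mu$, and let $\delta=1/(4KD)$.

Suppose that $m\leq\delta n$. Let $V$ be the smallest group of the tower with $|V|D\geq n$. Then $|V|D\leq256n$ and $m\leq|V|/(4K)$. Apply Theorem~\ref{thm:allocation} to the requests $\rho_i=\|x_i\|_1$, padded with zeros, and fill the slots with
\[
 y_s=\sum_i[x_i]_{2\mu A_{i,s}}.
\]
There are at most $n/R$ slots, and at most $2\mu m$ of the $y_s$ are nonzero. If $x_i\neq0$, then one of its shares is at least $\rho_i/(2\mu)$, and that slot contains exactly $x_i$.

We do not have to find out which slot this is. Let $\Lambda$ be a Lipschitz constant for all components of $f$ with respect to $\|x\|_1$, uniformly in $\xi$. Every ReLU network has one. As in McShane's extension formula~\cite{mcshane},
\begin{equation}\label{eq:mcshane}
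 f(x_i)=\max_y\bigl(f(y)-\Lambda\|y-x_i\|_1\bigr),
\end{equation}
where $y$ ranges over $0$ and the contents of the $2\mu$ slots wired to $i$. Indeed, no term exceeds $f(x_i)$, and one of the candidates equals $x_i$. The value $f(0)$ is computed once.

At a cost of $\cO(n(d_{\rm in}+d_{\rm out}))$ we have replaced the bounds $(n,m)$ by $(n/R,2\mu m)$. We repeat this until the first $j\geq 0$ with $(2\mu)^jm>\delta n/R^j$. The costs form a geometric series. Since $R^j\leq Rn/m$, the number of remaining calls is at most
\[
 n/R^j<(2\mu)^jm/\delta\leq R^{\gamma j}m/\delta=\cO(m^{1-\gamma}n^\gamma).
\]
Each of them gets its own copy of $f$.
\end{proof}

\section{Narrowing a window around the answer}\label{s:window}

A \emph{window} is an interval $[a,b]$ that contains $x_{(k)}$. Its endpoints are computed by the network. We write
\[
 \ell=b-a,\qquad z_i=\min(\max(x_i,a),b)-a,\qquad r_i=\min(z_i,\ell-z_i).
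\]
Input $i$ is \emph{active} if $r_i>0$, that is, if $a<x_i<b$. Let $F$ be the counting function of the $z_i$. A network can not evaluate $F$, but it can evaluate the integral
\[
 \Phi(t)=\int_0^tF=\sum_i\min(z_i,t),\qquad0\leq t\leq\ell.
\]

\subsection{Pivots and the next window}\label{ss:pivots}

\begin{lemma}\label{lem:thinning}
Let $e>0$, and consider lists of $n$ nonnegative numbers of which at most $m$ are nonzero. A network of size $\cO(n\log^2(2+n/e))$ returns at most $4m/e$ entries of the list, such that every open subinterval of $(0,\infty)$ that avoids them contains at most $e$ entries.
\end{lemma}

\begin{proof}
Let $J\geq0$ be minimal with $2^J>e/4$. For $j=0,\dots,J-1$, cut the current list into segments of length $\lceil2^{j+2}n/e\rceil$, the last one possibly shorter. Sort each segment and keep every second entry. In step $j$ there are at most $4^{-j-1}e+1$ segments, and each counting function is halved and rounded down. The counting functions of the first and the last list therefore satisfy
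\[
 0\leq F_0-2^JF_J\leq\sum_{j<J}2^j(4^{-j-1}e+1)\leq e.
\]
Thus $F_0$ varies by at most $e$ on an interval where $F_J$ is constant. The last list has at most $4n/e$ entries, of which at most $4m/e$ are nonzero. We sort it and return its leading $\lfloor4m/e\rfloor$ entries, or all of them if there are fewer. Step $j$ has size $\cO(n2^{-j}(j+\log(2+n/e))^2)$, and the bound follows.
\end{proof}

We apply the lemma to a list with entries in $[0,\ell/2]$ that contains all nonzero $r_i$, with multiplicity. It may contain other numbers too. The \emph{pivots} $0=t_0\leq\dots\leq t_T=\ell$ are obtained by sorting $0$, $\ell/2$, $\ell$, and the numbers $t$ and $\ell-t$ for each returned entry $t$. At most $e$ of the $z_i$ lie strictly between two consecutive pivots. We may round $e$ down to an integer.

\begin{lemma}\label{lem:narrow}
Given such pivots, with integer $e\geq0$, and the values $\Phi(t_j)$, a network of size $\cO(T)$ computes a window $[a',b']\subseteq[a,b]$ with at most $4e$ active inputs. If $e=0$ then $a'=x_{(k)}$.
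\end{lemma}

\begin{proof}
For an integer $n$, let $\zeta_n$ be the length of $\{t\in[0,\ell]:F(t)\geq n\}$. This is the $n$-th largest of the $z_i$ if $1\leq n\leq N$, and it is $\ell$ or $0$ otherwise. With $h_j=t_j-t_{j-1}$, put
\[
 H(n)=\sum_{j=1}^T\min\Bigl(h_j,\ \ReLU\bigl(\Phi(t_j)-\Phi(t_{j-1})-(n-1)h_j\bigr)\Bigr).
\]
On $(t_{j-1},t_j)$ the function $F$ varies by at most $e$. If $F\geq n+e$ somewhere on this interval, then $F\geq n$ on all of it, and the $j$-th term equals $h_j$. If the $j$-th term is positive, then $F\geq n$ somewhere, and $F\geq n-e$ on all of it. Hence $\zeta_{n+e}\leq H(n)\leq\zeta_{n-e}$. In particular,
\[
 \zeta_{k+2e}\leq H(k+e)\leq\zeta_k=x_{(k)}-a\leq H(k-e)\leq\zeta_{k-2e}.
\]
We take $a'=a+H(k+e)$ and $b'=a+H(k-e)$.
\end{proof}

\subsection{A code that vanishes outside the window}\label{ss:code}

The vector $z$ is not sparse, because inputs above the window have $z_i=\ell$. We store instead the \emph{code} $w_i=(w_i^-,w_i^+)$ given by
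\[
 w_i^-=\min(z_i,2(\ell-z_i)),\qquad w_i^+=\min(\ell-z_i,2z_i).
\]
Both components lie in $[0,2r_i]$, and their minimum is $r_i$. Their difference $w_i^+-w_i^-$ has absolute value $\min(r_i,\ell-2r_i)$, and it is positive exactly when $0<z_i<\ell/2$.

Let $\varphi$ be computed by a network, with Lipschitz constant $\Lambda$ and with $\varphi(0)=\varphi(\ell)=0$. It may depend on further parameters, such as $\ell$. Then $|\varphi(r_i)-\varphi(\ell-r_i)|\leq2\Lambda|w_i^+-w_i^-|$, and
\begin{equation}\label{eq:decode}
 \varphi(z_i)=\bigl(\texttt{if } w_i^+-w_i^->0\texttt{ then }\varphi(r_i)\texttt{ else }\varphi(\ell-r_i)\bigr).
\end{equation}
By~\eqref{eq:branch}, any such $\varphi(z_i)$ can be computed from the code. This applies in particular to the quantities $w_i'$ and $r_i'\leq r_i$ that belong to a smaller window.

\subsection{Recovering discarded inputs by folding and unfolding}\label{ss:folding}

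The code does not distinguish inputs above the window from inputs below it, yet $\Phi$ depends on the difference. It turns out that one extra number makes up for this, for an entire set of inputs. For a set $P$ of $G$ indices define
\[
 Z_P=\sum_{i\in P}z_i,\qquad\rho_P=2\sum_{i\in P}r_i,\qquad\Phi_P(t)=\sum_{i\in P}\min(z_i,t).
\]
If no input in $P$ is active, then $Z_P=n\ell$ and $\Phi_P(t)=nt$ for an integer $n$. We extend this relation to the staircase function
\[
 \Psi(Z,t)=\lfloor Z/\ell\rfloor\,t+\min(Z\bmod\ell,\ t),\qquad0\leq t\leq\ell.
\]
For $\ell=0$ we only need $\Psi(0,0)=0$, and all formulas below then give zero.

\begin{lemma}\label{lem:page}
For $|Z|\leq G\ell$, a network of size $\cO(\log(2G))$ computes $\Psi(Z,t)$ from $Z$, $t$ and $\ell$. Furthermore,
\[
 \Phi_P(t)=\Psi(Z_P,t)+E_P(t)\qquad\text{with}\quad|E_P(t)|\leq\rho_P,
\]
and a network of size $\cO(G^2)$ computes $E_P(t)$ from $t$, $\ell$ and the codes $(w_i)_{i\in P}$.
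\end{lemma}

\begin{proof}
We use the folding and unfolding scheme of~\cite[\S3]{huybrechs}. As a function of $Z$, the staircase is nondecreasing and $1$-Lipschitz, and $\Psi(Z+\ell,t)=\Psi(Z,t)+t$. Its graph is symmetric about each of the points $(s_j,\,t/2+jt)$, where $s_j=t/2+j\ell$. The fold $Y=s_j-|Z-s_j|$ maps $[s_0,s_{2j}]$ onto $[s_0,s_j]$, and it is undone by
\[
 \Psi(Z,t)=\Psi(Y,t)+2\min\bigl(t/2+jt-\Psi(Y,t),\ \ReLU(Z-s_j)\bigr).
\]
After a shift by $(G+1)\ell$, we reach $[s_0,s_1]$ in $\cO(\log(2G))$ folds. There we have $\Psi(Y,t)=\min(Y,t)+\min(\ReLU(Y-\ell),t)$.

The difference $E_P(t)$ vanishes if all $z_i$ are $0$ or $\ell$, and it is $2$-Lipschitz in each $z_i$. This gives the bound. To compute it, let $Q=2G+1$ and define the ramps
\[
 \chi_j(z)=\min(\ell,\ReLU(Qz-j\ell)),\qquad j=0,\dots,Q-1.
\]
Consider the candidates
\[
 E_j=\sum_{i\in P}\bigl(\min(z_i,t)-\min(\chi_j(z_i),t)\bigr)-\Psi\Bigl(\sum_{i\in P}\bigl(z_i-\chi_j(z_i)\bigr),\,t\Bigr).
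\]
All summands vanish at $z_i=0$ and at $z_i=\ell$, so they can be computed from the codes by~\eqref{eq:decode}. Suppose that no $z_i$ with $i\in P$ lies in $(j\ell/Q,(j+1)\ell/Q)$, and that $n$ of them lie above this interval. Then
\[
 E_j=\Phi_P(t)-nt-\Psi(Z_P-n\ell,t)=E_P(t).
\]
This is the case for at least $G+1$ of the $2G+1$ candidates. We sort them and take the middle one.
\end{proof}

\section{A selection network of linear size}\label{s:selection}

Lemma~\ref{lem:page} needs the codes of all inputs in $P$ in one place. The sets $P$ have to grow from stage to stage, since otherwise the numbers $Z_P$ alone would cost too much. Thus, the memory has to be reorganized in each stage, at a cost well below $N$. We achieve this by alternating between the left and right versions of the allocation.

\subsection{The contents of the memory}\label{ss:memory}

By appending copies of $\min_ix_i$ we may assume that $N=|\Gamma(n)|$ for some $n\geq1$. This increases $N$ by at most a factor $256$. We index the inputs by $\Gamma_0=\Gamma(n)$.

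Stage $p\geq1$ uses the parameter $K=2^p$. The corresponding quantities of \S\ref{s:allocation} are $D_p=2^{8\nu p}$, $\mu_p=\cO(p^2)$ and the matrices $g^{(p)}_d$. Let $\Gamma_p=\Gamma(n-\nu p(p+1)/2)$, and let $\pi_p:\Gamma_0\to\Gamma_p$ be the reduction. The fibres of $\Gamma_{p-1}\to\Gamma_p$ have $D_p$ elements, which we number in any fixed way. Denote the number of $\pi_{p-1}(i)$ by $d_p(i)$. For each $p$, the indices $i$ correspond one-to-one to the tuples $(\pi_p,d_p,\dots,d_1)$. We put
\[
 G_p=D_1\cdots D_{p-1}=2^{4\nu p(p-1)},\qquad L_p=D_1\cdots D_{p+2},\qquad M_p=N2^{-cp^2}.
\]
The constant $c$ will be chosen in \S\ref{ss:complexity}. We take it at least so large that $2^{cp^2}\geq256\cdot2^pL_p$ for all $p\geq1$. Stage $p$ will only be entered if $M_p\geq4$. In that case $N\geq256L_p$, so that $\Gamma_{p+2}$ is defined and nontrivial.

A \emph{page} of stage $p$ is a fibre of $\pi_{p-1}$. It is identified by $(\pi_{p+1},d_{p+1},d_p)$. It has $G_p$ elements, and the \emph{position} of an element in its page is $(d_{p-1},\dots,d_1)$. We write $w_{P,j}$ for the code at position $j$ of page $P$.

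The \emph{state} of stage $p$ consists of the following.
\begin{enumerate}
\item A window with at most $M_p$ active inputs.
\item The numbers $Z_P$ and $\rho_P$ for each page $P$.
\item The shares $A_{P,s}$ of the requests $\rho_P$. For each value of $d_{p+1}$ we apply Theorem~\ref{thm:allocation} separately, with $V=\Gamma_{p+1}$ and with the pages indexed by $(\pi_{p+1},d_p)$. We use the left version for odd $p$ and the right version for even $p$. The theorem applies because $M_p\leq|\Gamma_{p+1}|/2^{p+2}$.
\item For each slot $s$ and each position $j$, the \emph{cell}
\begin{equation}\label{eq:cell}
 y_{s,j}=\sum_P\min(w_{P,j},\,4\mu_pA_{P,s})\in\R^2.
\end{equation}
\end{enumerate}
The codes themselves are not part of the state. There are $N/G_p$ pages and $\cO(p^22^{-p}N)$ cells.

At most one term in~\eqref{eq:cell} is nonzero. Each active input occupies at most $2\mu_p$ cells, and at least one of them holds its exact code. Hence the smaller components of the cells form a list with at most $2\mu_pM_p$ nonzero entries, which lie in $[0,\ell/2]$ and include all nonzero $r_i$. This is the list from which we take pivots.

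\subsection{Reading a page that may be on either side}\label{ss:reading}

For $\alpha\in\{0,1\}$, let $\beta_P^\alpha$ be the largest of the numbers $4\mu_pA_{P,s}$ over the slots on side $\alpha$. Since the $2\mu_p$ shares add up to $\rho_P$, we have $\max(\beta_P^0,\beta_P^1)\geq2\rho_P$. From the cells on side $\alpha$ we can compute
\begin{equation}\label{eq:read}
 w^\alpha_{P,j}=\max_{s\text{ on side }\alpha}\min(y_{s,j},4\mu_pA_{P,s})=\min(w_{P,j},\beta_P^\alpha).
\end{equation}
This copy of the page is exact if $\beta_P^\alpha\geq\rho_P$. It is possible that both copies are exact, so we have to avoid counting the page twice.

\begin{lemma}\label{lem:split}
Let $f$ be a real function of the codes of a page, with $|f(w_P)|\leq\rho_P$. With $\theta_P=\ReLU(\beta_P^0-\rho_P)$ and $\hat f=[f(w^1_P)]_{\rho_P}$, define
\[
 f^0=[f(w^0_P)]_{\theta_P},\qquad f^1=\hat f-[\hat f]_{\theta_P}.
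\]
Then $f(w_P)=f^0+f^1$.
\end{lemma}

\begin{proof}
This is clear if both copies are exact. If $\beta_P^0<\rho_P$, then $\theta_P=0$ and the copy on side $1$ is exact, so $f^0=0$ and $f^1=f(w_P)$. If $\beta_P^1<\rho_P$, then $\theta_P\geq\rho_P$ and the copy on side $0$ is exact, so $f^0=f(w_P)$ and $f^1=0$.
\end{proof}

We call $f^\alpha$ the \emph{contribution} of side $\alpha$. It depends on the cells of that side only. We will use the lemma for three kinds of functions:
\begin{equation}\label{eq:three}
 E_P(t),\qquad\rho_P'=2\sum_{i\in P}r_i',\qquad\min(w_i',\,4\mu_{p+1}A'_{P',s}).
\end{equation}
Primes refer to stage $p+1$, and in the last expression $i\in P\subseteq P'$. By \S\ref{ss:code} and Lemma~\ref{lem:page}, all of these are computed from the codes of $P$ by small networks, given $t$, the two windows and the new shares. All their components are bounded by $\rho_P$ in absolute value.

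\subsection{Moving data from one memory to the next}\label{ss:blocks}

A new cell is a sum of terms of the third kind in~\eqref{eq:three}. We now show that, once we fix a side $\alpha$ of the old memory and a side $\alpha'$ of the new one, the transfer falls apart into small independent problems.

For an index $i$, write $g=g^{(p)}_{d_p(i)}$ and $g'=g^{(p+1)}_{d_{p+1}(i)}$. Define
\[
 B(i)=\begin{cases}g^\alpha\,\pi_{p+2}(i)\,(g')^{\alpha'},&p\text{ odd},\\[2pt]
 (g')^{\alpha'}\,\pi_{p+2}(i)\,g^\alpha,&p\text{ even},\end{cases}
\]
where $g^0=I$ and $g^1=g$. A \emph{block} is a level set of $B:\Gamma_0\to\Gamma_{p+2}$. It contains exactly one index for each tuple $(d_{p+2},\dots,d_1)$, so it has $L_p$ elements.

\begin{lemma}\label{lem:blocks}
The pages of a bin on side $\alpha$ of stage $p$ all lie in one block. For a bin on side $\alpha'$ of stage $p+1$, the elements of its pages with a given value of $d_p$ all lie in one block.
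\end{lemma}

\begin{proof}
Let $p$ be odd; the even case is the mirror image. On a bin of stage $p$, the digit $d_{p+1}$ and the address $g^\alpha\pi_{p+1}(i)$ are constant. Hence so are $g'$ and $g^\alpha\pi_{p+2}(i)$, and therefore $B(i)$. On a bin of stage $p+1$ the address $\pi_{p+2}(i)(g')^{\alpha'}$ is constant. Fixing $d_p$ fixes $g$, and therefore $B(i)$.
\end{proof}

The digit $d_p$ is part of the position in a page of stage $p+1$. Thus each old cell on side $\alpha$, and each new cell on side $\alpha'$, belongs to exactly one block. A block is far too large to be unpacked everywhere, but nearly all blocks are empty. This is the situation of Theorem~\ref{thm:lazy}.

\begin{lemma}\label{lem:access}
There is a constant $C_0$, independent of $c$, such that, given the state of stage $p$, each of the following can be computed by a network of size
\begin{equation}\label{eq:access}
 \cO\Bigl(p^22^{-p}N+T\,2^{C_0p}N/G_p+T\,2^{C_0p^2}\sqrt{M_pN}\Bigr).
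\end{equation}
\begin{enumerate}
\item[(a)] The values $\Phi_P(t)$ for all pages, at $T$ given points $t\in[0,\ell]$.
\item[(b)] The values $\rho_P'$ for all pages, given a smaller window. Here $T=1$.
\item[(c)] All cells of stage $p+1$, given its window and its shares. Here $T=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\alpha$ and $\alpha'$, with $\alpha'=0$ in cases (a) and (b). We describe a subroutine that treats one block. The windows and the points $t$ are common parameters. The argument consists of
\begin{itemize}
\item the old cells on side $\alpha$ that belong to the block,
\item the numbers $\rho_P$ and $\theta_P$ for its $D_pD_{p+1}D_{p+2}$ pages,
\item the full matrix of shares between these pages and the old slots of the block,
\item in case (c), the full matrix of new shares between these pages and the pairs (new slot, value of $d_p$) of the block. The entry for $P\subseteq P'$ and $(s,d)$ is $A'_{P',s}$ if $d_p(P)=d$, and zero otherwise.
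\end{itemize}
These matrices have zeros where there is no wire. Every block has $D_{p+1}D_{p+2}$ old bins and $D_pD_{p+2}$ pairs (new bin, value of $d_p$). Since the wiring is passed as data, one and the same subroutine serves all blocks.

The subroutine evaluates~\eqref{eq:read} for each of its pages. In cases (a) and (b) it returns the contributions of side $\alpha$ to $E_P(t)$ or to $\rho'_P$. In case (c) it computes the contributions of side $\alpha$ to the terms of each new cell of the block, and returns their sum for each cell. By Lemma~\ref{lem:blocks} it has all the data this requires. By \S\ref{ss:code} and Lemma~\ref{lem:page} its size is $TL_p^{\cO(1)}=T2^{\cO(p^2)}$.

The argument of a block is zero unless the block meets a fibre of $\pi_p$ that contains an input active in stage $p$. There are $N/L_p$ blocks, and this leaves at most $M_pG_{p+1}\leq M_pL_p$ of them. Theorem~\ref{thm:lazy} with $\gamma=1/2$ evaluates all blocks using $\cO(\sqrt{M_pN})$ copies of the subroutine. This is the third term of~\eqref{eq:access}. The overhead is proportional to the total length of the arguments and results. These consist of cells, which give the first term, and of $T2^{\cO(p)}$ numbers per page, which give the second.

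Finally we add the contributions of the two sides $\alpha$, by Lemma~\ref{lem:split}. In case (c) we do so for both values of $\alpha'$. In case (a) we add $\Psi(Z_P,t)$, at a cost of $\cO(Tp^2)$ per page.
\end{proof}

\subsection{The algorithm and its complexity}\label{ss:complexity}

The complete method is shown in Algorithm~\ref{alg:select}. Its loop and its stopping test depend only on $N$, so they are unrolled when the network is built.

\begin{lstlisting}[float=t,caption={Exact selection. In stage $0$ all quantities are computed directly from the inputs. Later stages only use their own state.},label={alg:select}]
function select(x, k)
    a, b = minimum(x), maximum(x)
    for p in 0, 1, 2, ...
        e = M[p+1] / 4
        compute pivots with tolerance e
        evaluate Phi at the pivots
        a, b = narrower window
        if e < 1
            return a
        end
        compute Z and rho for the pages of stage p+1
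        allocate slots for these pages
        write the cells of stage p+1
    end
end
\end{lstlisting}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We fix $c>2C_0$, subject also to the requirement in \S\ref{ss:memory}. Implied constants may depend on $c$ from here on.

In stage $0$ the window is $[\min_ix_i,\max_ix_i]$. Apply Lemma~\ref{lem:thinning} to the list of all $r_i$, with $e=M_1/4$. This gives $\cO(1)$ pivots, at which we evaluate $\Phi$ from its definition. Lemma~\ref{lem:narrow} gives a window with at most $M_1$ active inputs. Unless we are already done, we compute the state of stage $1$ from its definition. All of this has size $\cO(N)$.

Assume that the state of stage $p\geq1$ is available, and let $e=M_{p+1}/4$. Apply Lemma~\ref{lem:thinning} to the smaller components of the cells. Since $\log(2+N/e)=\cO(p^2)$, this has size $\cO(p^62^{-p}N)$. The number of pivots is
\[
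 T_p=\cO(\mu_pM_p/M_{p+1})=2^{\cO(p)}.
\]
Lemma~\ref{lem:access}(a), summed over the pages, gives $\Phi$ at the pivots. Lemma~\ref{lem:narrow} gives a window $[a',b']$ with at most $M_{p+1}$ active inputs. If $e<1$, then $a'=x_{(k)}$ and we stop.

Otherwise $M_{p+1}\geq4$, and we build the next state. For each page $P$ of stage $p$, parts (a) and (b) of Lemma~\ref{lem:access} give
\[
 Z_P'=\Phi_P(b'-a)-\Phi_P(a'-a)\qquad\text{and}\qquad\rho'_P.
\]
Each new page is a union of old ones, so its two numbers follow by addition. Theorem~\ref{thm:allocation} gives the new shares, and Lemma~\ref{lem:access}(c) gives the new cells.

Sorting the pivots, narrowing the window, the additions and the allocation have size $2^{\cO(p)}N/G_p$ together. Combined with~\eqref{eq:access}, the size of stage $p$ is at most a constant times
\[
 N\Bigl(p^62^{-p}+2^{-4\nu p^2+\cO(p)}+2^{-(c/2-C_0)p^2+\cO(p)}\Bigr).
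\]
The sum over all $p\geq1$ is $\cO(N)$, uniformly in $k$.

The algorithm stops after $\cO(\sqrt{\log N})$ stages. We evaluate long sums and maxima by balanced trees. Each sort, sweep, sequence of folds and sequence of hashing rounds then has depth polynomial in $\log N$. Lemma~\ref{lem:thinning} and Theorem~\ref{thm:lazy} put $\cO(\log N)$ such steps in sequence. This gives the bound on the depth.
\end{proof}

\begin{corollary}
The sum of the $k$ largest inputs, every trimmed mean and the median absolute deviation are computed exactly on $\R^N$ by ReLU networks of size $\cO(N)$.
\end{corollary}

\begin{proof}
The sum equals $kx_{(k)}+\sum_i\ReLU(x_i-x_{(k)})$. A trimmed mean is a multiple of the difference of two such sums. The median absolute deviation is the median of the numbers $|x_i-\operatorname{median}(x)|$.
\end{proof}

\section{Discussion and concluding remarks}

\subsection{Does a neural network have a heap?}

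The total amount of memory in a feedforward network is fixed, as observed in~\cite{huybrechs}. Our results show that its \emph{use} need not be. A network can decide from its input which data to keep, pack that data into a small pool, call subroutines on it, and later repack it into a smaller pool.

Continuity has a price, but it is a modest one. An item that moves between two slots has to be present in both for a while, and some slots hold incomplete copies. Formula~\eqref{eq:mcshane} and Lemma~\ref{lem:split} make such copies harmless. Both rely on what~\cite{huybrechs} calls analytical continuity: they are only correct for data that the preceding layers can actually produce. For selection, the outcome is that a continuous and non-adaptive program is as efficient as the best adaptive one, up to a constant.

\subsection{What remains open?}

The constant in Theorem~\ref{thm:main} is enormous. The theorem settles the order of growth, and it does not compete with bitonic sort at practical sizes. The partitions in \S\ref{ss:slots} are obtained by a random choice; the rest of the construction is explicit.

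Skip connections are essential to our count. In a strictly layered network, the model of~\cite{dutta}, each value that waits for a later layer takes up neurons in all layers in between. We do not know whether linear size is possible in that model.

Finally, Theorem~\ref{thm:lazy} uses $\cO(m(n/m)^\gamma)$ copies of a subroutine for $m$ nonzero arguments. It would be interesting to know whether $\cO(m)$ copies suffice with the same linear overhead.

\begin{thebibliography}{99}

\bibitem{aks} M.~Ajtai, J.~Koml\'os, and E.~Szemer\'edi. Sorting in $c\log n$ parallel steps. \emph{Combinatorica}, 3:1--19, 1983.

\bibitem{arora} R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee. Understanding deep neural networks with rectified linear units. In \emph{ICLR}, 2018.

\bibitem{als} G.~Asharov, W.-K.~Lin, and E.~Shi. Sorting short keys in circuits of size $o(n\log n)$. arXiv:2010.09884, 2020.

\bibitem{batcher} K.~E.~Batcher. Sorting networks and their applications. In \emph{AFIPS Spring Joint Computer Conference}, pages 307--314, 1968.

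\bibitem{bfprt} M.~Blum, R.~W.~Floyd, V.~Pratt, R.~L.~Rivest, and R.~E.~Tarjan. Time bounds for selection. \emph{J. Comput. System Sci.}, 7:448--461, 1973.

\bibitem{chazelle} B.~Chazelle and L.~J.~Guibas. Fractional cascading: I. A data structuring technique. \emph{Algorithmica}, 1:133--162, 1986.

\bibitem{dinur} I.~Dinur, S.~Evra, R.~Livne, A.~Lubotzky, and S.~Mozes. Locally testable codes with constant rate, distance, and locality. In \emph{STOC}, 2022.

\bibitem{dutta} A.~Dutta, I.~Safran, and P.~Valiant. The median is easier than it looks: approximation with a constant-depth, linear-width ReLU network. arXiv:2602.07219, 2026.

\bibitem{ffp} P.~Feldman, J.~Friedman, and N.~Pippenger. Wide-sense nonblocking networks. \emph{SIAM J. Discrete Math.}, 1:158--173, 1988.

\bibitem{hertrich} C.~Hertrich and L.~Sering. ReLU neural networks of polynomial size for exact maximum flow computation. In \emph{IPCO}, 2023.

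\bibitem{huybrechs} D.~Huybrechs. On the algorithmic construction of deep ReLU networks. arXiv:2506.19104, 2025.

\bibitem{knuth} D.~E.~Knuth. \emph{The Art of Computer Programming, Volume 3: Sorting and Searching}. Addison-Wesley, second edition, 1998.

\bibitem{kolman} P.~Kolman, M.~Kore\v{c}ek, and H.~R.~Tiwary. Virtual extended formulations from efficient optimization. arXiv:2612.21167, 2026.

\bibitem{komlos} J.~Koml\'os and A.~G.~Greenberg. An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels. \emph{IEEE Trans. Inform. Theory}, 31:302--306, 1985.

\bibitem{lu} J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.}, 53:5465--5506, 2021.

\bibitem{lubotzky} A.~Lubotzky. \emph{Discrete Groups, Expanding Graphs and Invariant Measures}. Birkh\"auser, 1994.

\bibitem{mcshane} E.~J.~McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40:837--842, 1934.

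\bibitem{munro} J.~I.~Munro and M.~S.~Paterson. Selection and sorting with limited storage. \emph{Theoret. Comput. Sci.}, 12:315--323, 1980.

\bibitem{pippenger} N.~Pippenger. Self-routing superconcentrators. \emph{J. Comput. System Sci.}, 52:53--60, 1996.

\end{thebibliography}

\end{document}
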